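# TRANSFORMING DIRECTED INTO UNDIRECTED HAMILTONIAN CIRCUIT PROBLEMS BY LOCAL RULES: A TIGHT ASYMPTOTIC BOUND

Claude

*Autonomous unpublished manuscript*

We show that a transformation of the directed hamiltonian circuit problem on $n$ nodes into the undirected one needs $(3-o(1))n$ nodes if each new edge depends on only $n^{o(1)}$ arcs. The same bound holds for such transformations into a symmetric traveling salesman problem with two different weights, whereas three weights allow $2n$ nodes.

Hamiltonian circuit, traveling salesman problem, lower bound

## 1. Introduction

There are two classical ways to remove the directions from a hamiltonian circuit problem with $n$ nodes. Karp [4], crediting Tarjan, replaces each node by a path of three nodes and obtains an unweighted graph. Jonker and Volgenant [3] obtain a symmetric traveling salesman problem (TSP) on only $2n$ nodes, in which a very cheap edge does the work of the middle node. Their matrix then has three different entries. We ask how much of the saving can be kept without the third weight.

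Both constructions are still in use; see e.g. [1] and [5]. The only lower bound known to us for this question comes from counting. If each edge depends on one arc, as in the projections of Skyum and Valiant [9], there must be at least as many edges as arcs, and hence about $\sqrt2\,n$ nodes. The conditional bounds of Jansen and Pieterse [2] concern the exponent of the encoding length and do not detect constant factors.

We will show that asymptotically nothing can be kept, as long as each edge depends on $n^{o(1)}$ arcs. With at most two weights, such a transformation needs $(3-o(1))n$ nodes if it is to be correct for all digraphs. The dependence on the arcs may be arbitrary, and we do not assume that the new graph consists of gadgets or that solutions correspond one-to-one.

The proof grows out of the remark in [3] that the finite solutions of the doubled problem are 2-optimal in the sense of Lin [6]. We show that a lack of exchanges of this kind is unavoidable, and that with two weights it takes $(3-o(1))n$ nodes to arrange. We also use the conditioning technique of Montanari [7] and of Raghavendra and Tan [8], in a form that we prove.

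Section 2 gives the definitions. In Sections 3 and 4 we sample arcs from a circuit and find exchanges that must be impossible. Sections 5 and 6 turn this into the lower bound, and we close with remarks on its sharpness.

## 2. Transforming by local rules

From now on we speak of nodes and arcs in the directed problem, and of vertices and edges in the undirected one. A digraph $D$ on $\{1,\dots,n\}$ is a set of arcs $(i,j)$ with $i\ne j$. The arc $(i,j)$ lies in *row* $i$ and *column* $j$, and rows and columns are called *lines*. A *circuit* is a directed hamiltonian circuit on the $n$ nodes. An *edge* is any pair from a fixed set of $N$ vertices, and a *tour* is a hamiltonian circuit of the complete graph on that set.

A *transformation of size* $N$ assigns to each $D$ a set $G(D)$ of edges such that, for some number $\tau$ independent of $D$,

$$D\text{ contains a circuit}\iff\text{some tour has at most }\tau\text{ edges outside }G(D).\tag{1}$$

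For $\tau=0$ the right side is the undirected hamiltonian circuit problem. In general it is the decision form of a symmetric TSP with one weight on $G(D)$ and a larger weight elsewhere.

The transformation is *$d$-local* if each edge $e$ has a set $X(e)$ of at most $d$ arcs such that $D\cap X(e)$ determines whether $e\in G(D)$. The construction in [4] is 1-local.

Until the end of Section 6 we fix $\varepsilon>0$ and assume that there is a sequence of $d$-local transformations with

$$n\to\infty,\qquad d=n^{o(1)},\qquad N\le(3-\varepsilon)n.\tag{2}$$

All estimates refer to large $n$ in this sequence. Every arc lies in some $X(e)$, since deleting it from a circuit changes the answer. So $dN^2\ge n(n-1)$ and $N=n^{1-o(1)}$.

Let the integer $k$ tend to infinity so slowly that $(dk)^{k^2}=n^{o(1)}$, and put

$$K=dk,\qquad \delta=K^{-2k},\qquad m=2k+1.$$

Then $K$, $m$ and $\delta^{-k}$ are $n^{o(1)}$, while $\delta^\alpha K^\beta\to0$ for all fixed $\alpha,\beta>0$.

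An arc is *ordinary* if it belongs to $X(e)$ for at most $K$ edges $e$. All but $O(n^2/k)$ arcs are ordinary. For an ordinary arc $a$, let $U(a)$ be the set of ends of these edges; for other arcs let $U(a)=\emptyset$. Two edges $e,e'$ are *related* if $X(e)\cap X(e')$ contains an ordinary arc. Each edge is related to at most $dK$ edges.

A *link* is an edge $e$ together with an ordinary arc $a$, its *label*, such that $e\in G(\{a\})$ and $e\notin G(\emptyset)$. This implies $a\in X(e)$. There are at most $d$ links on one edge and at most $K$ links with one label.

For every circuit $\pi$ we fix a tour $T(\pi)$ with at most $\tau$ edges outside $G(\pi)$, and a direction on it. The *carriers* of an arc $a\in\pi$ are the links with label $a$ that lie on $T(\pi)$, directed as on $T(\pi)$. The *state* of $a$ consists of $a$ and its set of carriers. An arc has at most $3^K$ possible states, of which at most $(2K+1)^k$ have $k$ or fewer carriers.

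## 3. Sampling arcs from a circuit

Draw a random circuit $\pi$. Then draw, uniformly and independently, a directed edge $f$ of $T(\pi)$ and arcs $a_1,\dots,a_m$ of $\pi$. Let $z_s$ be the state of $a_s$. We look for a distribution of $\pi$ under which these objects rarely interfere and are almost independent.

Let $U_0$ be the set of ends of $f$, and let $U_s=U(a_s)$ for $s\geq1$. For $s\ne t$, an *$\{s,t\}$-edge* has one end in $U_s$ and the other in $U_t$. All such edges are called *cross edges*. The sample is *generic* if the following conditions hold.

- **(G1)** The sets $U_0,\dots,U_m$ are disjoint.
- **(G2)** Every cross edge $e$ has $X(e)\cap\pi=\emptyset$. If $a_1$ is ordinary, every edge $e$ with $a_1\in X(e)$ has $X(e)\cap\pi=\{a_1\}$.
- **(G3)** No $\{s,t\}$-edge is related to an edge of $T(\pi)$, or to an $\{s',t'\}$-edge with $\{s',t'\}\ne\{s,t\}$.
- **(G4)** If $f=(v,u)$ and $a_1\in X(xy)$, then $vx$ and $uy$ are not related edges.
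- **(G5)** The label of a link on an $\{s,t\}$-edge shares no line with an arc $a_w$, $w\notin\{s,t\}$.
- **(G6)** Let $b,b'$ be labels of links on cross edges, at most one of which meets $U_0$. Then no arc of $\pi\setminus\{a_1,\dots,a_m\}$ lies in both the row of $b$ and the column of $b'$.

First let $\pi$ be uniform. We check that the sample is generic except with probability $n^{-1+o(1)}$. Any $r<n$ distinct arcs lie in $(n-r-1)!$ circuits or in none. A vertex belongs to $U(a)$ for at most $dN$ arcs $a$. The probability that $\pi$ contains $r=\lceil d\log n\rceil$ of them is at most

$$\binom{dN}{r}(n-r)^{-r}=\bigl(O(1/\log n)\bigr)^r\le n^{-3}.$$

Fix a circuit $\pi$ for which this happens at no vertex. Then $U_0,\dots,U_m$ are independent, and each contains a given vertex with probability at most $n^{-1+o(1)}$. This gives (G1).

At most $NdK$ edges are related to edges of $T(\pi)$, and each is a cross edge with probability at most $n^{-2+o(1)}$. For the other part of (G3), assume $t\notin\{s',t'\}$. The sets $U_{s'}$ and $U_{t'}$ determine $n^{o(1)}$ vertices that $U_t$ has to avoid. Condition (G5) follows in the same way, because $a_w$ lies in a given line with probability $1/n$.

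For the other conditions we let $\pi$ vary again. Either end of $f$, taken alone, is uniform and independent of $(\pi,a_1,\dots,a_m)$. So, given one end of $f$ and some of the sampled arcs, any other arc belongs to $\pi$ with probability $O(1/n)$. Each arc to be excluded from $\pi$ in (G2) or (G6) is on one of $n^{o(1)}$ lists of length $n^{o(1)}$, each determined by such data. This gives both conditions. For (G2), note that by (G1) the set $X(e)$ of an $\{s,t\}$-edge contains none of the sampled arcs that determine its list.

Finally, (G4) can fail for at most $2N^2d^2K$ pairs $(v,a_1)$: choose $v$ and $x$, an edge related to $vx$, its end $y$, and an arc of $X(xy)$. All $Nn(n-1)$ pairs are equally likely, which ends the check.

We now obtain independence by conditioning. Given the uniform circuit $\pi$, let $Y_1,Y_2,\dots$ be independent copies of the pair $(f,z_1)$. Let $H_r$ be the conditional entropy of $Y_{r+1}$ given $Y_1,\dots,Y_r$, with natural logarithms. These numbers are nonnegative and nonincreasing, and $H_0=O(K+\log n)$. Hence some $r\le\sqrt n$ has $H_r-H_{r+m}\le n^{-1/2+o(1)}$.

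Condition on $Y_1,\dots,Y_r$. The relative entropy of the law of $(Y_{r+1},\dots,Y_{r+m+1})$ with respect to the product of its marginals has expectation

$$(m+1)H_r-(H_r+\dots+H_{r+m})\le n^{-1/2+o(1)}.\tag{3}$$

The conditioning also leaves a sampled arc almost uniform. Without the conditioning, an arc sampled after $s$ others is new with probability at least $1-s/n$, and each new arc has probability at most $1/(n(n-s-1))$. So $R=\lceil n^{3/4}\rceil$ sampled arcs have joint entropy at least $R(2\log n-n^{-1/4+o(1)})$. The conditioning lowers this by at most $rH_0\le n^{1/2+o(1)}$. By subadditivity, one arc has conditional entropy at least $2\log n-n^{-1/4+o(1)}$. Its expected relative entropy with respect to the uniform law is therefore at most $n^{-1/4+o(1)}$.

Pinsker's inequality bounds the total variation distance by the square root of half the relative entropy. By (3) and the last estimate, the two distances and the conditional probability of a non-generic sample have expected sum at most $n^{-1/8+o(1)}$. We fix values of $Y_1,\dots,Y_r$ for which the sum is at most its expectation. This changes only the distribution of $\pi$, and we arrive at:

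**Lemma 1.** *Under (2), the circuit $\pi$ can be given a distribution with the following properties, where $\omega$ is the law of $f$ and $\mu$ is the law of $z_1$.*

(a) *The sample is generic with probability at least $1-n^{-1/9}$.*

(b) *The law of $(f,z_1,\dots,z_m)$ is within total variation distance $n^{-1/9}$ of $\omega\times\mu^m$.*

(c) *The law of $a_1$ is within total variation distance $n^{-1/9}$ of the uniform law on all arcs.*

We use this distribution from here on.

## 4. Exchanging edges

We now try to remove all carriers of $a_1$ from the tour without creating a circuit that avoids $a_1$. By (1) this must fail.

Let $x_1y_1$, $x_2y_2$, $x_3y_3$ be disjoint edges of a tour. Replacing them by a suitable one of the two sets

$$\{x_1y_2,\ x_2y_3,\ x_3y_1\},\qquad\{x_1y_3,\ x_3y_2,\ x_2y_1\}\tag{4}$$

gives a tour again. Indeed, up to direction and renumbering, the tour reads $x_1y_1\cdots x_2y_2\cdots x_3y_3\cdots$ or $x_1y_1\cdots y_2x_2\cdots y_3x_3\cdots$. The first set works in the first case and the second set in the second.

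Let $e$ be a link directed from $x_1$ to $y_1$, with label $(i,j)$. A *square* on $e$ consists of an *opposite* link on a disjoint edge $x_2y_2$ and two *sides*, which are links on $x_1y_2$ and on $x_2y_1$. Let $(i',j')$ be the label of the opposite link. A side is *outward* if its label is $(i,j')$, and *inward* if its label is $(i',j)$.

The *type* of the square records, for the side at $x_1$ and for the side at $y_1$, whether it is outward and whether it is inward. There are at most 16 types. The square is *regular* if one side is outward and the other inward.

A pair of states *releases* $e$ if the first has a carrier on an edge $x_2y_2$ and the second a carrier on an edge $x_3y_3$, each in either direction, such that:

- these carriers are the opposite links of two irregular squares on $e$ of the same type, with sides on $x_1y_s$ and $x_sy_1$ for $s=2,3$;
- there are links on $x_2y_3$ and on $x_3y_2$.

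Number the carriers within each state. We consider two patterns for $(f,z_1,\dots,z_m)$. In both, $a_1$ is ordinary and has at most $k$ carriers.

- **(P1)** For every $r$, the $r$th carrier of $a_1$ is released by $(z_{2r},z_{2r+1})$.
- **(P2)** The same holds for all carriers of $a_1$ but one, which is directed from $x$ to $y$. Moreover $f=(v,u)$, and there are links on $vx$ and on $uy$.

Suppose that a generic sample has one of these patterns. In case (P2) we first replace $xy$ and $vu$ in $T(\pi)$ by $vx$ and $uy$, a 2-exchange that yields a tour. In both cases we then remove the released carriers one after another by (4). By (G1), each step uses three disjoint edges that are still on the tour. Call the result $T'$. Each inserted edge comes with a link specified by the pattern. Call the labels of these links *new*, and let $D'$ consist of $\pi\setminus\{a_1\}$ and the new labels.

An inserted edge $e$ with label $b$ has $X(e)\cap D'=\{b\}$ by (G2)–(G4), so $e\in G(D')$. Now let $e\in G(\pi)$ be a retained edge. By (G3), $X(e)$ contains no new label, so $e\in G(D')$ if $a_1\notin X(e)$. If $a_1\in X(e)$, then (G2) gives $e\in G(\{a_1\})$ and $X(e)\cap D'=\emptyset$. Since $e$ was not a carrier of $a_1$, it lies in $G(\emptyset)$ and hence in $G(D')$.

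Thus $T'$ has at most $\tau$ edges outside $G(D')$. By (1), $D'$ contains a circuit $\pi'$, and $\pi'\ne\pi$.

Assume that $\pi'$ uses a label $b$ from an exchange (4), say on an $\{s,t\}$-edge. By (G2), $b\notin\pi$. The arc of $\pi$ in the row of $b$ is missing from $\pi'$, so its column contains a new label. By (G6) and (G5), that arc is $a_s$ or $a_t$. The same holds for the arc of $\pi$ in the column of $b$. So $b$ lies in the row of one of $a_s,a_t$ and in the column of the other, and neither arc belongs to $\pi'$.

This exchange has indices $1,2r,2r+1$, and we may assume $s\ne1$. The row and the column of $a_s$ contain two different new labels of $\pi'$. By (G5) they belong to the two inserted edges that meet $U_s$. Repeating this for the other index different from 1, we find that $\pi'$ uses all three labels of the exchange.

Since $\pi'$ has one arc in each line, one of the two sides used is outward and the other inward. One is the side at $x_1$ of one square, and the other is the side at $y_1$ of the other square. The squares have the same type, so they are regular, contrary to their choice.

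Hence $\pi'$ uses at most two new labels, those of the 2-exchange. But distinct circuits differ in at least three arcs: one arc cannot be changed alone, and interchanging the heads of two arcs splits a circuit. This contradiction proves:

**Lemma 2.** *No generic sample has pattern* (P1) *or* (P2).

By Lemma 1, each pattern has probability at most $2n^{-1/9}$ under $\omega\times\mu^m$. We convert this into two counting statements.

A state $z$ is *common* if its arc is ordinary, it has at most $k$ carriers, and $\mu(z)\ge\delta/n^2$. The carriers of common states are *common links*. If a common link is directed from $v$ to $u$, then $T(\pi)$ contains $(v,u)$ with probability at least $\delta/n$, so

$$\omega(v,u)\ge\frac{\delta}{3n^2}.\tag{5}$$

Call $a\in\pi$ *isolated* if it is ordinary and lies in no $X(e)$ together with another arc of $\pi$. By Lemma 1 and (G2), $a_1$ is isolated with probability $1-o(1)$. Different isolated arcs have their carriers on different edges, so at most $N/k$ of them have more than $k$ carriers. The states with at most $k$ carriers and $\mu(z)<\delta/n^2$ have total probability at most $(2K+1)^k\delta=o(1)$. Hence $z_1$ is common with probability $1-o(1)$.

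A common link $e$ is *loose* if there are at least $\delta n^2$ irregular squares on $e$ whose opposite link is common in some direction. Otherwise $e$ is *rigid*.

Let $e$ be loose. Among these squares, those of the most frequent type give a set $\Gamma$ of at least $\delta n^2/(16d^3)$ ordered pairs $(x_2,y_2)$. By two applications of the Cauchy–Schwarz inequality, there are at least $|\Gamma|^4/N^4$ quadruples with

$$(x_2,y_2),\ (x_3,y_3),\ (x_2,y_3),\ (x_3,y_2)\in\Gamma.$$

Each gives a pair of common states that releases $e$, and each pair arises at most $(2k)^2$ times. Two independent states with law $\mu$ therefore release $e$ with probability at least $\delta^6/K^{O(1)}\ge\delta^7$. It follows that, under $\omega\times\mu^m$ and given $f$ and a common state $z_1$, all loose carriers of $z_1$ are released with probability at least $\delta^{7k}=n^{-o(1)}$.

Let $Q$ be the set of directed edges $(x,y)$ such that some common state has exactly one rigid carrier, directed from $x$ to $y$. Let $\rho(v,u)$ be the number of $(x,y)\in Q$ for which there are links on $vx$ and on $uy$. Each common state has probability at least $\delta/n^2$, and $2n^{2-1/9}\delta^{-7k-1}\le n^{19/10}$. So the bounds for (P1) and (P2) give the last two parts of:

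**Lemma 3.** *Under (2):*

(a) *The state $z_1$ is common with probability $1-o(1)$. Hence, by Lemma 1(c), all but $o(n^2)$ arcs have a common state.*

(b) *At most $n^{19/10}$ common states have no rigid carrier.*

(c) $\sum_{(v,u)}\omega(v,u)\rho(v,u)\le n^{19/10}$.

## 5. Assigning lines to the vertices

In the classical constructions the arc $(i,j)$ becomes an edge between a vertex for row $i$ and a vertex for column $j$, and all such edges are traversed in the same sense. We now recover much of this structure.

Regard the rigid links as an undirected multigraph. A *fork* at $x$ is an ordered pair of its links, on $xy$ and $xy'$ with $y\ne y'$. The fork is *bad* if the two labels share no line.

At most $d^2N^2\sqrt\delta\,n$ forks are such that $y$ and $y'$ have fewer than $\sqrt\delta\,n$ common neighbors. Every other bad fork extends to at least $\sqrt\delta\,n-1$ squares on its first link, with rigid opposite links. These squares are irregular, since both sides of a regular square share a line with that first link. By rigidity there are at most $dN^2\delta n^2$ such squares in all, and each arises at most twice. So the number of bad forks is $O(d^2\sqrt\delta\,n^3)=o(n^3)$.

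Assign to each vertex $x$ a line $\ell(x)$ containing the labels of as many rigid links at $x$ as possible. Let $g(x)$ be the degree of $x$ in the multigraph, and let $h(x)$ count its links with label outside $\ell(x)$.

Suppose that at least $g(x)/3$ of the links have their label in $\ell(x)$. A label outside $\ell(x)$ shares a line with at most one arc of $\ell(x)$, and hence with at most $K$ of those links. If fewer than $g(x)/3$ have their label in $\ell(x)$, then any label shares a line with at most $2g(x)/3$ links at $x$. In both cases there are at least

$$h(x)\bigl(h(x)/3-K-d\bigr)$$

bad forks at $x$. Since $\sum h(x)\le dN^2$, we get $\sum h(x)^2=o(n^3)$, and so $\sum h(x)=o(n^2)$.

Thus all but $o(n^2)$ rigid links have their label in the lines of both ends. If a line is assigned to $t$ vertices, at most $\min(dt^2,Kn)\le t\sqrt{dKn}$ links between these vertices have their label in that line. The sum over all lines is at most $N\sqrt{dKn}=o(n^2)$. Hence all but $o(n^2)$ rigid links are *proper*, meaning that one end is assigned the row of the label and the other end its column.

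We turn to the directions. Call a vertex a *source* if it is the tail of at least $\delta n$ edges of $Q$, and a *sink* if it is the head of at least $\delta n$ edges of $Q$.

Suppose that at least $\delta n^2$ directed edges $(v,u)$ of common links enter a source. Then there are at least $\delta^2n^3$ triples $(v,u,y)$ with a common link from $v$ to $u$ and with $(u,y)\in Q$. By the Cauchy–Schwarz inequality, there are at least $\delta^4n^6/N^2$ quadruples for which both $(v,u,y)$ and $(v,x,y)$ are such triples. In each of them $(x,y)$ is counted by $\rho(v,u)$. By (5), the sum in Lemma 3(c) is then at least $\delta^5n^2/27=n^{2-o(1)}$, which is impossible.

The same argument applies to common links that leave a sink, using triples $(x,v,u)$ with $(x,v)\in Q$ and a common link from $v$ to $u$. As $d\delta\to0$, we have shown:

**Lemma 4.** *Under (2), each vertex can be assigned one line so that all but $o(n^2)$ rigid links are proper. Moreover, only $o(n^2)$ common links enter a source or leave a sink.*

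## 6. Counting the edges of a tour

Call an arc *good* if it has a common state and, in each of its common states,

- there is a rigid carrier;
- all rigid carriers are proper;
- no carrier enters a source or leaves a sink.

By Lemmas 3 and 4, all but $o(n^2)$ arcs are good. Choose $\theta\to0$ with $\theta\ge\delta$ such that at most $\theta^4n^2$ of the $n^2$ pairs $(i,j)$ are not good arcs. A line is *clean* if it contains at most $\theta^2n$ of these pairs. All but $o(n)$ lines are clean, and each clean line is assigned to at least one vertex.

Let $I$ be the set of clean rows $i$ that are assigned to exactly one vertex, say $x_i$. Define the set $J$ of columns and the vertices $y_j$ likewise. Counting the vertices by their lines gives $N\ge3n-|I|-o(n)$, and similarly for $J$. By (2),

$$|I|,\ |J|\ \ge\ \varepsilon n/2.$$

In a common state, a good arc $(i,j)\in I\times J$ has exactly one rigid carrier, which lies on $x_iy_j$. So this edge belongs to $Q$ in some direction. Since the lines are clean, each $x_i$ and each $y_j$ meets at least $\varepsilon n/3$ such edges and is therefore a source or a sink.

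The tail of such a carrier is not a sink, and its head is not a source. So each of these vertices is of exactly one kind, and $x_i$ and $y_j$ are of opposite kinds when $(i,j)$ is good. Any two rows of $I$ have good arcs in the same column of $J$. Thus all $x_i$ are of one kind and all $y_j$ of the other. What follows is symmetric in rows and columns, so we may take the $x_i$ to be sources. Then

$$(x_i,y_j)\in Q\qquad\text{for every good arc }(i,j)\in I\times J.\tag{6}$$

Next consider a common state of a good arc $(i,j)$ with $j\in J$ and $i$ arbitrary. All its rigid carriers meet the sink $y_j$, so they enter it. A tour enters $y_j$ only once. Hence there is just one rigid carrier, and it gives an edge of $Q$ from a vertex of row $i$ to $y_j$.

All but $o(n)$ rows are clean and assigned to at most $\theta^{-1/2}$ vertices. For each such row, one of its vertices has at least $\varepsilon\theta^{1/2}n/3\ge\theta n$ edges of $Q$ to the vertices $y_j$, $j\in J$. This yields a set $A$ of $n-o(n)$ sources. In the same way we find a set $B$ of $n-o(n)$ sinks, each with at least $\theta n$ edges of $Q$ from the vertices $x_i$, $i\in I$.

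Let $v\in B$ and $u\in A$. There are links on $vx_i$ for at least $\theta n$ rows $i\in I$, and on $uy_j$ for at least $\theta n$ columns $j\in J$. As these rows are clean, (6) gives

$$\rho(v,u)\ge\theta n(\theta n-\theta^2n)\ge\delta^2n^2/2.$$

Lemma 3(c) now shows that $\omega(B\times A)=o(1)$. In other words, the expected number of edges of $T(\pi)$ from $B$ to $A$ is $o(n)$.

Every directed tour has $|A|$ edges with head in $A$ and $|B|$ edges with tail in $B$. So the expected number of edges of $T(\pi)$ with at least one of these properties is $2n-o(n)$.

On the other hand, by Lemmas 1(c) and 3(a) and the estimate for isolated arcs, the expected number of arcs of $\pi$ that are good, isolated and in a common state is $n-o(n)$. Each of them has a carrier whose head is not in $A$ and whose tail is not in $B$. These carriers lie on different edges.

A tour has $N$ edges, so $N\ge3n-o(n)$, and no sequence satisfies (2). Counterexamples to the statement below with $\gamma\to0$ and $n\to\infty$ would form such a sequence. We have therefore established our result.

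**Theorem.** *For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $d\le n^\gamma$. Then every $d$-local transformation that satisfies* (1) *for all digraphs on $n$ nodes has size greater than $(3-\varepsilon)n$.*

In particular, the factor 3 of Karp and Tarjan is the best possible among $n^{o(1)}$-local transformations into the undirected hamiltonian circuit problem.

## 7. Remarks

The theorem fails as soon as a third weight is allowed. Following [3], take vertices $i^-$ and $i^+$ for each node. Give weight 0 to the edges $i^-i^+$, weight 1 to the edges $i^+j^-$ with $(i,j)\in D$, and weight 2 to all others. A tour of length at most $n$ must consist of all $n$ edges of weight 0 and $n$ edges of weight 1, so it exists exactly when $D$ has a circuit. Our argument breaks down at the 2-exchange in (P2), which may remove an edge cheaper than those it inserts.

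Some bound on $d$ is necessary. With $d=n(n-1)$ a single edge can depend on the answer itself, and three vertices suffice.

It also matters that the transformation is correct for all digraphs. Suppose that all arcs run between two given classes of $n/2$ nodes. Replace each node $i$ of the first class by an edge $i^-i^+$, each node $j$ of the second by a path $j^-j^0j^+$, and each arc $(p,q)$ by the edge $p^+q^-$. A hamiltonian circuit of this graph contains all the paths. It therefore has exactly $n/2$ edges between the vertices $j^-$ and the vertices $i^+$. The latter have total degree $n$ in the circuit, so all edges $i^-i^+$ are used as well. For these digraphs $5n/2$ vertices are thus enough, without any weights.

We have not determined the lower order term. Leaving one node unsplit in the construction of [4] gives a 1-local transformation of size $3n-2$. Our proof does not decide whether the possible saving below $3n$ stays bounded for 1-local transformations.

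## References

[1] J.A. Filar, M. Haythorpe and R. Taylor, "Linearly-growing reductions of Karp's 21 NP-complete problems", arXiv:1902.10349 (2019).

[2] B.M.P. Jansen and A. Pieterse, "Sparsification upper and lower bounds for graph problems and not-all-equal SAT", arXiv:1509.07437 (2015).

[3] R. Jonker and T. Volgenant, "Transforming asymmetric into symmetric traveling salesman problems", *Oper. Res. Lett.* **2**, 161–163 (1983).

[4] R.M. Karp, "Reducibility among combinatorial problems", in: R.E. Miller and J.W. Thatcher, eds., *Complexity of Computer Computations*, Plenum, New York, 1972, 85–103.

[5] Ł. Kowalik and K. Majewski, "The asymmetric travelling salesman problem in sparse digraphs", arXiv:2007.12120 (2020).

[6] S. Lin, "Computer solutions of the traveling salesman problem", *Bell Syst. Techn. J.* **44**, 2245–2269 (1965).

[7] A. Montanari, "Estimating random variables from random sparse observations", *European Trans. Telecommun.* **19**, 385–403 (2008).

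[8] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies", in: *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012, 373–387.

[9] S. Skyum and L.G. Valiant, "A complexity theory based on Boolean algebra", *J. ACM* **32**, 484–502 (1985).
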